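# A short proof of the expected KKT guarantee for normalized-step stochastic SQP under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Wang, Xu and Zhang recently proved an expected $\epsilon$-KKT guarantee for NS-SQP, a normalized-step stochastic SQP method for nonconvex problems with expectation equality constraints and non-negativity bounds. We give a short, self-contained proof of their main theorem, with the same hypotheses and the same bounds. The central task is to compare the sampled SQP step with the exact one. The original argument does this through a generalized equation, an enumeration of active sets and a fixed-point theorem. We instead move the exact step along its inactive coordinates until it satisfies the sampled constraints, and test one optimality inequality at that point. This estimate and a pathwise descent estimate prove the theorem. The sample-complexity bounds for mini-batch and SPIDER-type estimation then follow from one calculation, which also lowers the bounds for the constraint Jacobian.

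**Keywords** Nonconvex constrained optimization, sequential quadratic programming, heavy-tailed noise, perturbation bound, sample complexity

## 1 Introduction

This paper concerns the stochastic program

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[\mathbf F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E_\zeta[\mathbf C(x;\zeta)]=0,\quad x\ge 0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and possibly nonconvex. Only samples of $\nabla\mathbf F$, $\mathbf C$ and $\nabla\mathbf C$ are available. Their errors have finite moments of some order $p\in(1,2)$, and their variances may be infinite.

For deterministic constraints, Curtis et al. [2] analyzed a stochastic SQP method that computes a normal step and then a total step. Their sampled and exact subproblems share a feasible set, so the two steps can be compared by adding two variational inequalities. Shi and Wang [3] treated stochastic constraints under almost surely bounded errors. Under heavy-tailed noise, Wang et al. [4] studied a trust-region method for deterministic equality constraints, and Fang et al. [5] studied a trust-region interior-point method for expectation constraints.

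Han et al. [1] introduced NS-SQP for (1.1). Their main result, [1, Theorem 1], bounds the expected KKT residuals at the output while assuming regularity only of the exact problems. Their sample complexities for (1.1) are derived from it. We know of no proof of this theorem other than the original one, which rests on eleven auxiliary results (Proposition 1 and Lemmas 1–8, 12 and 14 of [1]).

### 1.1 Main Challenges

Noise in the Jacobian changes the feasible set of the total-step subproblem. Neither the sampled nor the exact step need be feasible for the other problem, and the sampled multipliers need not be bounded.

The proof of [1, Lemma 8] handles this in the framework of Robinson's strong regularity [6]. It drops some of the bounds and writes the remaining KKT system as a generalized equation. It bounds the inverse KKT matrix of every possible active set, and joins the resulting affine pieces into a Lipschitz primal–dual solution map. It then solves the perturbed equation by a contraction argument, and finally identifies that solution with the sampled step.

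### 1.2 Contributions

We show that none of these stages is needed. The only multipliers we use are those of the exact subproblem. A correction supported on the inactive coordinates makes the exact step feasible for the sampled subproblem and keeps it complementary to these multipliers. One optimality inequality then gives the perturbation bound (Lemma 1).

The rest of the analysis is one descent estimate along a sample path (Lemma 2). Probability enters only in the proof of Theorem 1, which is [1, Theorem 1]. Section 3 uses nothing beyond first-order optimality conditions for convex quadratic programs and elementary inequalities. Section 4 recovers [1, Theorems 2 and 3] with smaller Jacobian batches (Table 1).

| Estimation | $\nabla f$ | $c$ | $\nabla c$ in [1] | $\nabla c$ here |
|---|---|---|---|---|
| Mini-batch | $\frac{3p-2}{p-1}$ | $\frac{3p+1}{p-1}$ | $\frac{3p+1}{p-1}$ | $\frac{2p+1}{p-1}$ |
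| SPIDER-type | $\frac{2p-1}{p-1}$ | $\frac{2p+1}{p-1}$ | $\frac{2p+1}{p-1}$ | $\frac{p+1}{p-1}$ |

Table 1: Exponents of $1/\epsilon$ in the sample complexity. The columns for $\nabla f$ and $c$ agree with [1].

Lipschitz stability of strongly convex quadratic programs is classical, going back to Daniel [7] and Hager [8]. So is the general idea of restoring feasibility before testing an optimality condition. Our contribution is a direct argument of this kind that yields the bounds of [1]. The Cauchy-step, merit-parameter and descent estimates in Lemma 2 are condensed from [1], as is the normal-step estimate in Lemma 1. The supermartingale in Lemma 3 is also from [1].

### 1.3 Notations, preliminaries and organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_H:=(u^\top Hu)^{1/2}$. The projection onto the non-negative orthant is $\Pi_+$. The matrix $I_{\mathcal I}$ consists of the columns of the identity indexed by $\mathcal I$. The symbol $\mathbb E_t$ denotes expectation given the history before the sampling at iteration $t$.

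At an iterate $x_t$ we put $f_t:=f(x_t)$, $g_t:=\nabla f(x_t)$, $c_t:=c(x_t)$ and $J_t:=\nabla c(x_t)\in\mathbb R^{n\times m}$. Estimates carry a tilde, and their errors are

$$e_{t,f}:=\|\tilde g_t-g_t\|,\qquad e_{t,c}:=\|\tilde c_t-c_t\|,\qquad e_{t,J}:=\|\tilde J_t-J_t\|.$$

All errors count as zero at iterations that the algorithm does not reach. We write $e$ for the array $(e_{t,i})$.

Let $\mathcal X$ be an open convex set containing the iterates. The hypotheses are numbered as in [1].

**Assumption 1** *The maps $f$ and $c$ are of class $C^1$, and $f\ge f^*$, $\|\nabla f\|\le M_f$ and $\|c\|\le M_c$ on $\mathcal X$.*

**Assumption 2** *On $\mathcal X$, the maps $\nabla f$, $c$ and $\nabla c$ have Lipschitz constants $L_f,L_c,L_J>0$, with $L_c$ so large that $\|\nabla c\|_F\le L_c$.*

**Assumption 3** *On $\mathcal X$, the oracles $\nabla\mathbf F$, $\mathbf C$ and $\nabla\mathbf C$ are unbiased. Their $p$th central moments are at most $V_f^p$, $V_c^p$ and $V_J^p$, the last in the Frobenius norm.*

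**Condition 1** *Assumptions 1 and 2 hold, and every iteration has $\|\tilde g_t\|\le M_f$, $\|\tilde c_t\|\le M_c$ and $\|\tilde J_t\|_F\le L_c$.*

**Condition 2** *A deterministic array $E=(E_{t,i})$ satisfies $\mathbb E[e_{t,i}]\le E_{t,i}$ for all $t$ and $i\in\{f,c,J\}$.*

Section 2 recalls the method, Section 3 proves the main theorem, and Section 4 derives the sample complexities.

## 2 Algorithm framework

The method of [1] takes a point $x_1\ge0$, a horizon $T$, positive numbers $\kappa_1,\dots,\kappa_T,\epsilon',\beta_{\rm IS},\tilde\rho_0$, and $\sigma_\rho,\epsilon_\rho\in(0,1)$. It also uses parameters $0<\gamma_{\min}\le\gamma_t\le\gamma_{\max}$ and symmetric matrices $0\prec\sigma_lI\preceq H_t\preceq\sigma_uI$. Let $K_T:=\sum_{t=1}^T\kappa_t$ and

$$\tilde\phi_t(v):=\tfrac12\|\tilde c_t+\tilde J_t^\top v\|^2+\tfrac{\gamma_t}2\|v\|^2,\qquad \tilde q_t(d):=\tilde g_t^\top d+\tfrac12d^\top H_td,\qquad \tilde v_t^c:=\Pi_+(x_t-\tilde J_t\tilde c_t)-x_t.$$

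**Algorithm 1** (NS-SQP [1]). For $t=1,\dots,T$:

1. Form $\tilde g_t$, $\tilde c_t$ and $\tilde J_t$.
2. If $\|\tilde c_t\|\le\epsilon'$, set $\tilde v_t=0$. Otherwise, stop if $\|\tilde v_t^c\|\le\beta_{\rm IS}\epsilon'$, and if not, let $\tilde v_t$ minimize $\tilde\phi_t(v)$ subject to $x_t+v\ge0$.
3. Let $\tilde d_t$ minimize $\tilde q_t(d)$ subject to $\tilde J_t^\top d=\tilde J_t^\top\tilde v_t$ and $x_t+d\ge0$.
4. Put $\Delta\tilde c_t:=\|\tilde c_t\|-\|\tilde c_t+\tilde J_t^\top\tilde v_t\|$. Let $\tilde\rho_t^{\rm trial}:=\tilde q_t(\tilde d_t)/((1-\sigma_\rho)\Delta\tilde c_t)$ if $\tilde q_t(\tilde d_t)>0$, and $\tilde\rho_t^{\rm trial}:=0$ otherwise. If $\tilde\rho_{t-1}\ge\tilde\rho_t^{\rm trial}$, keep $\tilde\rho_t=\tilde\rho_{t-1}$. Otherwise set $\tilde\rho_t=\max\{\tilde\rho_{t-1}/(1-\epsilon_\rho),\tilde\rho_t^{\rm trial}\}$.
5. Set $x_{t+1}=x_t+\eta_t\tilde d_t$, where $\eta_t:=\min\{1,\kappa_t/(\ell_t\|\tilde d_t\|)\}$ and $\ell_t:=L_f+\tilde\rho_tL_J$.

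Let $\bar{\mathcal S}$ be the event that all $T$ iterations are completed. On $\bar{\mathcal S}$ the output is $x_R$, where $R$ is independent of the run and $\mathbb P(R=t)=\kappa_t/K_T$.

We record the immediate consequences of optimality. Since $\tilde\phi_t(\tilde v_t)\le\tilde\phi_t(0)$,

$$\|\tilde v_t\|\le\|\tilde c_t\|/\sqrt{\gamma_{\min}}\le M_v:=M_c/\sqrt{\gamma_{\min}}, \tag{2.1}$$

and $\Delta\tilde c_t\ge0$, with equality only if $\tilde v_t=0$. Since $\tilde v_t$ is feasible in Step 3,

$$\tfrac{\sigma_l}2\|\tilde d_t\|^2-M_f\|\tilde d_t\|\le\tilde q_t(\tilde d_t)\le\tilde q_t(\tilde v_t)\le\big(M_f+\tfrac{\sigma_u}2M_v\big)\|\tilde v_t\|. \tag{2.2}$$

Hence Step 4 never divides by zero, and

$$\tilde q_t(\tilde d_t)\le\tilde\rho_t\Delta\tilde c_t,\qquad \|\tilde d_t\|\le M_d:=\frac{M_f+\sqrt{M_f^2+2\sigma_lM_fM_v+\sigma_l\sigma_uM_v^2}}{\sigma_l}. \tag{2.3}$$

Define $\phi_t$, $q_t$ and $v_t^c$ by the same formulas with exact data. The exact normal step $v_t$ minimizes $\phi_t(v)$ subject to $x_t+v\ge0$. The exact total step $d_t$ minimizes $q_t(d)$ subject to $J_t^\top d=J_t^\top v_t$ and $x_t+d\ge0$. The same two comparisons give $\|v_t\|\le M_v$ and $\|d_t\|\le M_d$.

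## 3 Convergence analysis

The two regularity assumptions of [1] involve exact quantities only.

**Assumption 4** *For some $\alpha_v>0$, every iteration satisfies $\|v_t^c\|\ge\alpha_v\|c_t\|$.*

**Assumption 5** *For some $\varrho,\nu>0$, every iteration satisfies $\|[J_t\ \ I_{\mathcal I_t}]y\|\ge\nu\|y\|$ for all $y$, where $\mathcal I_t:=\{i:[x_t+d_t]_i\le\varrho\}$.*

The problem defining $d_t$ has linear constraints, so it has multipliers satisfying

$$g_t+H_td_t+J_t\lambda_t-\mu_t=0,\qquad\mu_t\ge0,\qquad\mu_t^\top(x_t+d_t)=0. \tag{3.1}$$

The vector $\mu_t$ vanishes outside $\mathcal I_t$. Assumption 5 therefore gives

$$\max\{\|\lambda_t\|,\|\mu_t\|\}\le M_{\lambda\mu}:=(M_f+\sigma_uM_d)/\nu .$$

Fix any number $L_R\ge\max\{1/\sigma_l,\ \sigma_u/\nu^2\}$. Taking the geometric mean shows that

$$L_R\ge\sqrt{\sigma_u/\sigma_l}\,/\nu\ge1/\nu. \tag{3.2}$$

Following [1], set $C_0:=1+M_{\lambda\mu}+M_d+M_v+L_c$ and

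$$L_d:=2L_R\max\{1,\ M_{\lambda\mu}+M_d+M_v,\ L_c\},\qquad\delta_R:=\min\Big\{\frac1{2L_R},\ \frac{\varrho}{4L_RC_0}\Big\}.$$

The first lemma compares the sampled and exact steps on every sample path, whatever the size of the errors or the rank of $\tilde J_t$.

**Lemma 1** *Under Assumption 5 and Condition 1, whenever $\tilde d_t$ is computed,*

$$\|\tilde v_t-v_t\|\le\mathcal V_t(e):=\frac{(2M_vL_c+M_c)e_{t,J}+L_ce_{t,c}}{\gamma_{\min}}+\frac{\epsilon'}{\sqrt{\gamma_{\min}}}, \tag{3.3}$$

$$\|\tilde d_t-d_t\|\le\mathcal R_t(e):=\Big(L_d+\frac{2M_d}{\delta_R}\Big)\big(e_{t,f}+e_{t,J}+\mathcal V_t(e)\big). \tag{3.4}$$

*Proof.* We drop the index $t$.

*Normal step.* Let $\hat v$ minimize $\tilde\phi$ subject to $x+\hat v\ge0$. Strong convexity and the optimality of $\hat v$ and $v$ give

$$\gamma_{\min}\|\hat v-v\|^2\le(\nabla\tilde\phi(\hat v)-\nabla\tilde\phi(v))^\top(\hat v-v)\le(\nabla\phi(v)-\nabla\tilde\phi(v))^\top(\hat v-v).$$

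The vector

$$\nabla\tilde\phi(v)-\nabla\phi(v)=(\tilde J-J)(c+J^\top v)+\tilde J\big(\tilde c-c+(\tilde J-J)^\top v\big)$$

has norm at most $(2M_vL_c+M_c)e_J+L_ce_c$. Moreover, either $\tilde v=\hat v$, or $\tilde v=0$ and $\|\hat v\|\le\epsilon'/\sqrt{\gamma_{\min}}$ as in (2.1). This proves (3.3).

*Total step.* Put $s:=e_f+e_J+\mathcal V(e)$. If $s>\delta_R$, then (3.4) follows from $\|\tilde d-d\|\le2M_d$. So let $s\le\delta_R$. Since $J^\top(v-d)=0$, the residual of $d$ in the sampled equality constraint is

$$r:=\tilde J^\top(\tilde v-d)=\tilde J^\top(\tilde v-v)+(\tilde J-J)^\top(v-d),\qquad\|r\|\le L_c\mathcal V(e)+(M_v+M_d)e_J .$$

By (3.2) we have $e_J\le\nu/2$, so $\|[\tilde J\ \ I_{\mathcal I}]y\|\ge\frac\nu2\|y\|$ for all $y$. The linear system

$$\tilde J^\top w=r,\qquad w_i=0\quad(i\in\mathcal I)$$

thus has a solution with $\|w\|\le2\|r\|/\nu\le2L_RC_0\delta_R\le\varrho/2$. Only coordinates in which $x+d$ exceeds $\varrho$ are changed by $w$. Hence $z:=d+w$ is feasible in Step 3, and $\mu^\top(x+z)=0$.

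Let $u:=\tilde d-d$ and $b:=\tilde g-g+(\tilde J-J)\lambda$, so that $\|b\|\le e_f+M_{\lambda\mu}e_J$. By (3.1),

$$\nabla\tilde q(\tilde d)=Hu+b-\tilde J\lambda+\mu .$$

We have $\tilde J^\top(\tilde d-z)=0$ and $\mu^\top(\tilde d-z)=\mu^\top(x+\tilde d)\ge0$. The optimality condition $\nabla\tilde q(\tilde d)^\top(\tilde d-z)\le0$ therefore implies

$$(Hu+b)^\top(u-w)\le0 .$$

With $a:=-H^{-1}b$, this reads $\|2u-a-w\|_H\le\|a-w\|_H$. Thus $\|u\|_H\le\|a\|_H+\|w\|_H$, and (3.2) gives

$$\|u\|\le\frac{\|b\|}{\sigma_l}+\sqrt{\frac{\sigma_u}{\sigma_l}}\,\|w\|\le L_R\|b\|+2L_R\|r\|\le L_ds.\qquad\square$$

We turn to descent. Fix $\eta_c\in(0,1)$ and put $\alpha:=(1-\eta_c)\alpha_v$. From now on we assume $\beta_{\rm IS}\le\alpha$, which follows from the standing restriction [1, (3.7)]. Let $\mathcal G$ be the event that

$$\|\tilde v_t^c\|\ge\alpha\|\tilde c_t\|\quad\text{at every iteration reached with }\|\tilde c_t\|>\epsilon'. \tag{3.5}$$

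The remaining constants of [1] are, with $\Gamma:=1+L_c^2+\gamma_{\max}$,

$$\vartheta:=\sqrt{1-\alpha^2/\Gamma},\qquad\rho_{\max}:=\max\Big\{\tilde\rho_0,\ \frac{M_f+\sigma_uM_v/2}{(1-\epsilon_\rho)(1-\sigma_\rho)(1-\vartheta)\sqrt{\gamma_{\min}}}\Big\},$$

and $\ell_{\min}:=L_f+\tilde\rho_0L_J$, $\ell_{\max}:=L_f+\rho_{\max}L_J$. As there, $\vartheta$ is understood to be real. This is automatic once some iterate is infeasible, because $\|v_t^c\|\le L_c\|c_t\|$ then forces $\alpha_v\le L_c$. Define

$$\mathcal D_t(e):=2\rho_{\max}e_{t,c}+\frac{\kappa_t}{\ell_{\min}}(e_{t,f}+\rho_{\max}e_{t,J})+\frac{(4\ell_{\max}+\sigma_l)\kappa_t^2}{8\ell_{\max}\ell_{\min}},$$

$$\mathcal L_T(e):=\frac{2\ell_{\max}}{\sigma_lK_T}\Big(f_1-f^*+\rho_{\max}M_c+\sum_{t=1}^T\mathcal D_t(e)\Big).$$

**Lemma 2** *Under Condition 1 we have $\mathcal G\subseteq\bar{\mathcal S}$, and on $\mathcal G$,*

$$\|c_t\|\le\epsilon'+e_{t,c}+\frac{L_c}{1-\vartheta}\|\tilde d_t\|\quad(1\le t\le T),\qquad\frac1{K_T}\sum_{t=1}^T\kappa_t\|\tilde d_t\|\le\mathcal L_T(e). \tag{3.6}$$

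*Proof.* Fix a path in $\mathcal G$ and an iteration with $\|\tilde c_t\|>\epsilon'$. The algorithm does not stop there, since $\|\tilde v_t^c\|>\alpha\epsilon'\ge\beta_{\rm IS}\epsilon'$. The projection inequality gives $\nabla\tilde\phi_t(0)^\top\tilde v_t^c\le-\|\tilde v_t^c\|^2$. Also $\nabla^2\tilde\phi_t\preceq\Gamma I$, and $\tilde v_t^c/\Gamma$ is feasible in Step 2 because $\Gamma\ge1$. Hence

$$\|\tilde c_t+\tilde J_t^\top\tilde v_t\|^2\le2\tilde\phi_t(\tilde v_t^c/\Gamma)\le\|\tilde c_t\|^2-\|\tilde v_t^c\|^2/\Gamma\le\vartheta^2\|\tilde c_t\|^2 .$$

As $\tilde J_t^\top\tilde v_t=\tilde J_t^\top\tilde d_t$, it follows that

$$(1-\vartheta)\|\tilde c_t\|\le\Delta\tilde c_t\le L_c\|\tilde d_t\|. \tag{3.7}$$

This proves the first bound in (3.6), which is trivial when $\|\tilde c_t\|\le\epsilon'$.

By (2.2), the merit parameter can change only when $\|\tilde c_t\|>\epsilon'$. Its new value is at most $\tilde\rho_t^{\rm trial}/(1-\epsilon_\rho)$, which is at most $\rho_{\max}$ by (2.1), (2.2) and (3.7). So $\tilde\rho_t\le\rho_{\max}$ and $\ell_{\min}\le\ell_t\le\ell_{\max}$ for all $t$.

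Now take any $t$. We have $\|x_{t+1}-x_t\|\le\kappa_t/\ell_t$, and convexity gives $\|\tilde c_t+\eta_t\tilde J_t^\top\tilde d_t\|\le\|\tilde c_t\|-\eta_t\Delta\tilde c_t$. Taylor's formula yields

$$f_{t+1}-f_t\le\eta_t\tilde g_t^\top\tilde d_t+\frac{\kappa_t}{\ell_t}e_{t,f}+\frac{L_f\kappa_t^2}{2\ell_t^2},$$

$$\|c_{t+1}\|-\|c_t\|\le-\eta_t\Delta\tilde c_t+2e_{t,c}+\frac{\kappa_t}{\ell_t}e_{t,J}+\frac{L_J\kappa_t^2}{2\ell_t^2}.$$

Add $\tilde\rho_t$ times the second inequality to the first. Since $\tilde\rho_t\ge\tilde\rho_{t-1}$, the left side of the sum is at least $\Psi_{t+1}-\Psi_t$, where $\Psi_t:=f_t-\tilde\rho_{t-1}(M_c-\|c_t\|)$. On the right side, (2.3) gives $\tilde g_t^\top\tilde d_t-\tilde\rho_t\Delta\tilde c_t\le-\frac{\sigma_l}2\|\tilde d_t\|^2$. With $h:=\kappa_t/\ell_{\max}$ we also have

$$\eta_t\|\tilde d_t\|^2\ge\min\{h\|\tilde d_t\|,\|\tilde d_t\|^2\}\ge h\|\tilde d_t\|-h^2/4 .$$

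Therefore

$$\frac{\sigma_l\kappa_t}{2\ell_{\max}}\|\tilde d_t\|\le\Psi_t-\Psi_{t+1}+\mathcal D_t(e).$$

Sum over $t$, and use $\Psi_1\le f_1$ and $\Psi_{T+1}\ge f^*-\rho_{\max}M_c$. $\square$

For a failure probability $\delta\in[0,1)$, define

$$\Delta_{T,1}:=\mathcal L_T(E)+\frac1{K_T}\sum_{t=1}^T\kappa_t\mathcal R_t(E)+M_d\delta,\qquad\Delta_{T,2}:=\frac{L_c}{1-\vartheta}\mathcal L_T(E)+\frac1{K_T}\sum_{t=1}^T\kappa_tE_{t,c}+M_c\delta .$$

With $\delta=\sum_t\delta_t$, these expand term by term to [1, (3.31) and (3.32)]. We can now prove the main theorem.

**Theorem 1** ([1, Theorem 1]) *Let Assumptions 4, 5 and Conditions 1, 2 hold. Let $\delta_1,\dots,\delta_T>0$ be deterministic with $\delta:=\sum_t\delta_t<1$. Suppose that, almost surely, every iteration reached satisfies*

$$(\alpha_v+L_c)\big(\mathbb E_t\|\tilde c_t-c_t\|^p\big)^{1/p}+M_c\big(\mathbb E_t\|\tilde J_t-J_t\|_F^p\big)^{1/p}\le\eta_c\alpha_v\epsilon'\delta_t^{1/p}. \tag{3.8}$$

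*Then*

$$\mathbb P(\bar{\mathcal S})\ge1-\delta,\qquad\mathbb E[\|d_R\|\mid\bar{\mathcal S}]\le\Delta_{T,1},\qquad\mathbb E[\|c_R\|\mid\bar{\mathcal S}]\le\epsilon'+\Delta_{T,2}. \tag{3.9}$$

*If moreover $\Delta_{T,1}\le\min\{\epsilon/\sigma_u,\ \nu\epsilon/(\sigma_uM_d+M_f)\}$ and $\epsilon'+\Delta_{T,2}\le\epsilon$, then there are $\lambda_R\in\mathbb R^m$ and $\mu_R\ge0$ with*

$$\mathbb E[\|g_R+J_R\lambda_R-\mu_R\|\mid\bar{\mathcal S}]\le\epsilon,\qquad\mathbb E[|\mu_R^\top x_R|\mid\bar{\mathcal S}]\le\epsilon,\qquad\mathbb E[\|c_R\|\mid\bar{\mathcal S}]\le\epsilon. \tag{3.10}$$

*Proof.* Since $\Pi_+$ is non-expansive, $\|\tilde v_t^c-v_t^c\|\le\|\tilde J_t\tilde c_t-J_tc_t\|\le L_ce_{t,c}+\|\tilde c_t\|e_{t,J}$. Assumption 4 gives $\|v_t^c\|\ge\alpha_v(\|\tilde c_t\|-e_{t,c})$. So if (3.5) fails at iteration $t$, then

$$(\alpha_v+L_c)e_{t,c}+\|\tilde c_t\|e_{t,J}>\eta_c\alpha_v\|\tilde c_t\|\quad\text{and}\quad\|\tilde c_t\|>\epsilon'. \tag{3.11}$$

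In particular $(\alpha_v+L_c)e_{t,c}+M_ce_{t,J}>\eta_c\alpha_v\epsilon'$. By (3.8) and the inequalities of Minkowski and Markov, this has probability at most $\delta_t$. Hence $\mathbb P(\bar{\mathcal S})\ge\mathbb P(\mathcal G)\ge1-\delta$.

The functions $\mathcal R_t$ and $\mathcal L_T$ are affine in $e$ with non-negative deterministic coefficients, and $R$ is independent of the run. Lemmas 1 and 2 and Condition 2 therefore give

$$\mathbb E[\|d_R\|\,\mathbb I_{\mathcal G}]\le\Delta_{T,1}-M_d\delta,\qquad\mathbb E[\|c_R\|\,\mathbb I_{\mathcal G}]\le\epsilon'+\Delta_{T,2}-M_c\delta .$$

Any random variable with $0\le X\le M$ on $\bar{\mathcal S}$ satisfies

$$M-\mathbb E[X\mid\bar{\mathcal S}]=\mathbb E[M-X\mid\bar{\mathcal S}]\ge\mathbb E[(M-X)\mathbb I_{\mathcal G}]\ge M-M\delta-\mathbb E[X\mathbb I_{\mathcal G}].$$

Taking $(X,M)=(\|d_R\|,M_d)$ and $(\|c_R\|,M_c)$ proves (3.9).

Finally, (3.1) gives $\|g_t+J_t\lambda_t-\mu_t\|\le\sigma_u\|d_t\|$ and $|\mu_t^\top x_t|=|\mu_t^\top d_t|\le M_{\lambda\mu}\|d_t\|$. So (3.9) implies (3.10). $\square$

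**Remark 1** Hypothesis (3.8) was used only to obtain $\mathbb P(\mathcal G)\ge1-\delta$. The conclusions hold for every $\delta\in[0,1)$ with this property. With exact constraints (3.11) cannot occur, and $\delta=0$ gives the unconditional guarantee of [1, Corollary 1].

**Remark 2** The constants are no worse than those of [1]. There, $L_R$ is an unspecified bound, derived from $\sigma_l,\sigma_u,\nu,L_c$, on the inverses of the active-set KKT matrices $\left[\begin{smallmatrix}H&-A\\A^\top&0\end{smallmatrix}\right]$. For $H=\operatorname{diag}(\sigma_u,\sigma_l)$ and $A=(\nu,0)^\top$, this inverse has both $1/\sigma_l$ and $\sigma_u/\nu^2$ among its entries. Every such bound is thus an admissible value of $L_R$ here.

## 4 Sample Complexity Analysis

We treat the two estimators of [1] together. For $i=f,c,J$, let $G_i$ denote $\nabla\mathbf F$, $\mathbf C$, $\nabla\mathbf C$, and let $\Pi_i$ project onto the ball about the origin of radius $M_f$, $M_c$, $L_c$, respectively. Values of $G_J$ are measured in the Frobenius norm.

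Take $\kappa_t\equiv\kappa$ and divide the $T$ iterations into epochs of length $\tau$. With fresh i.i.d. samples $\omega_j$, the estimate of type $i$ is

$$\tilde y_t=\begin{cases}\Pi_i\Big(\dfrac1{B_i}\displaystyle\sum_{j=1}^{B_i}G_i(x_t;\omega_j)\Big)&\text{if $t$ begins an epoch},\\[2ex]\Pi_i\Big(\tilde y_{t-1}+\dfrac1{S_i}\displaystyle\sum_{j=1}^{S_i}\big[G_i(x_t;\omega_j)-G_i(x_{t-1};\omega_j)\big]\Big)&\text{otherwise}.\end{cases}$$

The case $\tau=1$ is mini-batch estimation, and $\tau>1$ is projected SPIDER-type estimation [9]. The projections give the bounds in Condition 1. For $\tau>1$ we need the following hypothesis of [1].

**Assumption 6** *For $i\in\{f,c,J\}$ and all $x,y$, we have $\mathbb E\|G_i(x;\omega)-G_i(y;\omega)\|^p\le L_i^p\|x-y\|^p$.*

We use two published facts. First, the gradient of $\|\cdot\|^p$ on a Euclidean space is $(p-1)$-Hölder with constant $2^{2-p}p$ [10, Theorem 6.3]. Hence $\mathbb E\|y+Z\|^p\le\|y\|^p+2\mathbb E\|Z\|^p$ for fixed $y$ and centered $Z$. By induction, independent centered $Z_j$ satisfy

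$$\mathbb E\Big\|y+\sum_jZ_j\Big\|^p\le\|y\|^p+2\sum_j\mathbb E\|Z_j\|^p. \tag{4.1}$$

Second, by Ville's inequality [11, Lemma 1], a non-negative supermartingale with initial mean $b$ reaches a level $u>0$ with probability at most $b/u$.

**Lemma 3** *Let Assumptions 1–3 hold, and Assumption 6 if $\tau>1$. Put*

$$a_i:=2(2L_i\kappa/\ell_{\min})^pS_i^{1-p},\qquad b_i:=2V_i^pB_i^{1-p}+(\tau-1)a_i .$$

*Then Condition 2 holds with $E_{t,i}=b_i^{1/p}$. Moreover, within each epoch, $\mathbb P(\max_te_{t,i}\ge u)\le b_i/u^p$ for all $u>0$.*

*Proof.* Let $Y_t\ge e_{t,i}^p$ be the $p$th power of the error of $\tilde y_t$, in the Frobenius norm when $i=J$. The exact value lies in the ball, so $\Pi_i$ does not increase the error. At the start of an epoch, (4.1) gives $\mathbb E_t[Y_t]\le2V_i^pB_i^{1-p}$.

At other iterations $\|x_t-x_{t-1}\|\le\kappa/\ell_{\min}$, so each centered difference has $p$th moment at most $(2L_i\kappa/\ell_{\min})^p$. Then (4.1) gives $\mathbb E_t[Y_t]\le Y_{t-1}+a_i$. Both bounds are trivial after a stop.

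If $t'$ is the last index of the epoch, $Y_t+(t'-t)a_i$ is thus a non-negative supermartingale with initial mean at most $b_i$. Jensen's and Ville's inequalities finish the proof. $\square$

**Theorem 2** *Let Assumptions 1–5 hold. Set $k=3$ for mini-batch estimation. For SPIDER-type estimation, set $k=2$ and add Assumption 6. Given $\epsilon\in(0,1)$, let $\epsilon'=c_\epsilon\epsilon$, $N=\lceil1/\epsilon'\rceil$ and $(s_f,s_c,s_J)=(p,\,p+k,\,k)$, and choose*

$$\kappa=1/N,\qquad T=N^2,\qquad\tau=N^{3-k},\qquad B_i\ge N^{s_i/(p-1)},\qquad S_i\ge N^{s_i/(p-1)-1}.$$

*If the constant $c_\epsilon>0$ is small enough, independently of $\epsilon$, then $\mathbb P(\bar{\mathcal S})\ge1-\epsilon$ and (3.10) holds. With the smallest such batches, oracle $i$ is called $\mathcal O(\epsilon^{-(k-1)-s_i/(p-1)})$ times, as listed in Table 1.*

*Proof.* Until $c_\epsilon$ is fixed, implied constants depend on neither $\epsilon$ nor $c_\epsilon$. The parameter choices give $b_i=\mathcal O(N^{-s_i})$. Since $k>p$, Lemma 3 yields $E_{t,f},E_{t,J}=\mathcal O(N^{-1})$ and $E_{t,c}=\mathcal O(N^{-2})$. Hence $\mathcal D_t(E)=\mathcal O(N^{-2})$. As $K_T=N$ and $1/N\le\epsilon'$, both $\mathcal L_T(E)$ and $\mathcal R_t(E)$ are $\mathcal O(\epsilon')$.

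By (3.11), a failure of (3.5) requires

$$e_{t,J}>\frac{\eta_c\alpha_v}2\qquad\text{or}\qquad e_{t,c}>\frac{\eta_c\alpha_v\epsilon'}{2(\alpha_v+L_c)} .$$

There are $N^{k-1}$ epochs, so Lemma 3 gives

$$\delta:=1-\mathbb P(\mathcal G)=\mathcal O\big(N^{k-1}(b_J+N^pb_c)\big)=\mathcal O(1/N).$$

Thus $\delta$, $\Delta_{T,1}$ and $\epsilon'+\Delta_{T,2}$ are all $\mathcal O(c_\epsilon\epsilon)$. For small $c_\epsilon$ we have $\delta\le\epsilon$, and Theorem 1 applies by Remark 1. The number of calls to oracle $i$ is at most $N^{k-1}(B_i+2(\tau-1)S_i)=\mathcal O(N^{k-1+s_i/(p-1)})$. $\square$

**Discussion 1** Theorem 2 imposes only lower bounds on the batch sizes. It therefore covers [1, Theorems 2 and 3], whose batches correspond to $s_J=p+k$. The saving comes from keeping the factor $\|\tilde c_t\|$ in (3.11): a Jacobian error of small constant size does not endanger (3.5). As $p\uparrow2$, the SPIDER-type exponents for $\nabla f$, $\nabla c$ and $c$ tend to $3$, $3$ and $5$. Up to logarithmic factors, these are the orders obtained in [3] under bounded errors and sample-wise smoothness.

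## 5 Conclusion

The expected KKT guarantee for NS-SQP follows from two pathwise estimates and one averaging step. The sensitivity analysis needs a single feasible comparison point, obtained by correcting the exact step along its inactive coordinates. The same theorem serves both estimators and gives the sample complexities of [1] for problem (1.1), with fewer Jacobian samples.

## References

[1] Han, C., Wang, X., Xu, P., Zhang, J.: Normalized-step stochastic SQP methods for nonconvex constrained optimization under heavy-tailed noise. Preprint, October 26 (2026)

[2] Curtis, F.E., Robinson, D.P., Zhou, B.: Sequential quadratic optimization for stochastic optimization with deterministic nonlinear inequality and equality constraints. SIAM Journal on Optimization **34**(4), 3592–3622 (2024)

[3] Shi, Q., Wang, X.: Adaptive directional decomposition methods for nonconvex constrained optimization. arXiv:2511.03210 (2025)

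[4] Wang, H., Fang, Y., Na, S.: TR-SSQP: A trust-region method for constrained stochastic optimization under heavy-tailed noise. arXiv:2609.30732 (2026)

[5] Fang, Y., Na, S., Demmel, J., Lavaei, J.: Trust-region interior-point stochastic sequential quadratic programming for expectation constrained optimization with heavy-tailed noise. arXiv:2612.29905 (2026)

[6] Robinson, S.M.: Strongly regular generalized equations. Mathematics of Operations Research **5**(1), 43–62 (1980)

[7] Daniel, J.W.: Stability of the solution of definite quadratic programs. Mathematical Programming **5**, 41–53 (1973)

[8] Hager, W.W.: Lipschitz continuity for constrained processes. SIAM Journal on Control and Optimization **17**(3), 321–338 (1979)

[9] Fang, C., Li, C.J., Lin, Z., Zhang, T.: SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In: Advances in Neural Information Processing Systems, vol. 31 (2018)

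[10] Rodomanov, A., Nesterov, Y.: Smoothness parameter of power of Euclidean norm. Journal of Optimization Theory and Applications **185**(2), 303–326 (2020)

[11] Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J.: Time-uniform Chernoff bounds via nonnegative supermartingales. Probability Surveys **17**, 257–317 (2020)
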